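\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{\textbf{A Short Proof of Relaxation in Open Mean-Field Generalized
Jackson Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rybko and Shlosman that, in the
mean-field limit of an open generalized Jackson network on a finite or
countable graph, the flow rates converge to limits independent of the initial
state. We assume that the network is underloaded, that the service times have
finite means and continuous, uniformly bounded hazard rates, and that the
column sums of the powers of the routing matrix are finite and tend to zero.
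The proof rests on an explicit formula for the mean number of departures from
one server.

\textbf{Keywords:} Jackson networks, Poisson Hypothesis, mean-field,
self-averaging, Lindley recursion.
\end{abstract}

\section{Introduction}

This paper concerns the long-time behavior of open queuing networks with
general service times, in the mean-field limit. In that limit every server
receives a Poisson flow, whose rate is determined by the exit rates of all the
servers. The strong Poisson Hypothesis (PH) predicts that these rates relax to
constants which do not depend on the initial state.

Countable Jackson networks with exponential service times were studied by
Kelbert, Kontsevich and Rybko \cite{KKR}. For general service times, Rybko and
Shlosman \cite[Theorems 2 and 9]{RS} established relaxation in the mean-field
limit, for underloaded networks with regular service time densities and a
transience condition on the routing. We reprove these two theorems in full,
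using only a part of their regularity assumptions.

The difficulty lies at a single server. One needs the \emph{self-averaging}
property: the exit rate $b(t)$ is an average of the past values of the input
rate $\lambda$, up to an error due to the initial queue. The proof in
\cite{RS} imports it from \cite[Sections 5, 6, 8]{RS1}, where it is deduced
from a combinatorial identity for placements of rods on the line (see also
\cite{A}). The work closest to ours is a second proof of self-averaging, by
Rybko, Shlosman and Vladimirov \cite{RSV}, for a server which is not
overloaded and has been running since $t=-\infty$. They move the arrivals by a
non-linear shift, follow the busy periods along the motion, and count the
exits crossing a given point by the ergodic theorem. In both proofs an
averaging kernel is built from busy periods, and the main task is to show that
its mass is one.

The idea of the present proof is to compute the mean \emph{number} of
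departures rather than their rate. For an initially empty server we show that
\begin{equation}
\int_0^t b(s)\,ds=\E\min_{k\ge0}\bigl\{\sigma_k+\Lambda(t-S_k)\bigr\},
\label{intro}
\end{equation}
where $\Lambda$ is the integral of $\lambda$, and $\sigma_k$, $S_k$ are two
random walks which do not depend on $\lambda$. The derivative of a minimum is
the derivative of the minimal term. So $b(t)$ is the expected value of
$\lambda$ at a random earlier time, and there is no mass to compute. Relaxation
then follows from one linear inequality, used first for time averages and then
for the rates themselves. Finite and countable networks are treated together,
and the fact that every server is underloaded in the long run, for which
\cite{RS} refers to the method of \cite{KKR}, comes out on the way.

We have not found (\ref{intro}) in the literature. Its ingredients, Lindley's
recursion and Mecke's formula, are classical. Measuring time by $\Lambda$ and
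writing an exit time as a maximum both occur in \cite{RSV}. From \cite{RS} we
take the idea of bounding the averaging range by a Poisson sum of service
times, the use of upper and lower limits in the balance equation, and the
comparison with the column sums of the powers of the routing matrix. No result
of these papers is used in our proofs.

\section{Open systems}

\subsection{Markov chain}

Let $I$ be a finite or countable set of server types, and let
$P=\{p_{ij}\ge0\}$, $i,j\in I$, be the routing matrix. Vectors are rows,
inequalities between them are coordinatewise, and $e=(1,1,\dots)$. Our only
assumption on $P$ is that for every $j$
\begin{equation}
(eP)_j<\infty\qquad\text{and}\qquad\lim_{n\to\infty}(eP^n)_j=0.
\label{T}
\end{equation}

Let us check that (\ref{T}) holds in all four cases considered in \cite{RS}.
In the last two we use the inequality
\begin{equation}
(eP^{n+l})_k\ge(eP^n)_j\,(P^l)_{jk}.
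\label{CK}
\end{equation}

\begin{itemize}
\item In Theorem 2 of \cite{RS} the set $I$ is finite, all $p_{ij}$ are
positive, the row sums are at most $1$, and one of them is less than $1$. Then
all row sums of $P^2$ are less than $1$, so $P^n\to0$.

\item Under the conditions of Theorem 5 the column sums are at most $1$, and
the chain with the transposed matrix is absorbed almost surely. The number
$(eP^n)_j$ is the probability that this chain, started at $j$, survives $n$
steps.

\item Under the conditions of Theorem 7 the chain is irreducible and
$(eP^n)_j\to0$ for all $j$. To get $(eP)_j<\infty$, take in (\ref{CK}) $n=1$,
$k=j$ and a large $l$ with $(P^l)_{jj}>0$.

\item Under the conditions of Theorem 8 we have $(eP^n)_k\to0$ for one $k$
such that $p_{jk}>0$ for all $j$. Then $(P^l)_{jk}>0$ for all $j$ and
$l\ge1$. Take in (\ref{CK}) first $l=1$, and then $n=1$ with $l$ large.
\end{itemize}

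\subsection{The servers network}

There are $N$ servers of each type, working in the first-in-first-out order. A
server of type $i$ gets external customers at a constant rate $v_i\ge0$, and
its service times are independent copies of a random variable $\eta_i$. A
customer served there moves with probability $p_{ij}$ to a uniformly chosen
server of type $j$, and leaves with the remaining probability.

We assume that $\eta_i$ has a finite mean and a density $f_i$, and that for
some constant $H$ and all $i$ the hazard rate
\begin{equation}
h_i(\tau)=\frac{f_i(\tau)}{\Pr(\eta_i>\tau)},\quad\tau\ge0,\qquad
\text{is continuous and at most }H.
\label{H}
\end{equation}
These assumptions are contained in conditions 3 and 4 of \cite{RS}.

Put $V=\{v_i\}$ and $\bar V=V+VP+VP^2+\dots$, so that $\bar V=V+\bar VP$. As
in \cite{RS}, the network is called underloaded if
\begin{equation}
\E(\eta_i)\,\bar V_i<1\quad\text{for all }i.
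\label{U}
\end{equation}

\subsection{Weak PH}

The weak PH identifies the limit $N\to\infty$ with a Non-Linear Markov Process
(NLMP); see \cite{BRS,RS}. The relaxation theorem is a statement about this
process, so we need only its definition.

Consider one server, and omit the index $i$. Its queue $\omega$ is either the
empty queue $\mathbf 0$ or a pair $(n,\tau)$, where $n\ge1$ is the finite
number of customers and $\tau$ is the elapsed service time. A \emph{state} is
a probability distribution on queues. Put $r(n,\tau)=h(\tau)$ and
$r(\mathbf 0)=0$. An initial state and an independent Poisson input of locally
integrable rate $\lambda(t)$, $t\ge0$, define the process $\omega(t)$, its
state $\mu(t)$ and its exit rate $b(t)=\E\,r(\omega(t))$. We set
$\lambda(t)=0$ for $t<0$ and write
\[
\Lambda(t)=\int_{-\infty}^t\lambda(s)\,ds,\qquad B(t)=\int_0^t b(s)\,ds.
\]
Departures occur with intensity $r(\omega(t))$, so $B(t)$ is their mean number
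up to time $t$. Clearly $0\le b\le H$. At a fixed time there is almost surely
no arrival and no departure, so $b$ is continuous by bounded convergence.

The NLMP consists of one such server for every $i\in I$, with initial state
$\varkappa_i$, the rates being linked by the balance equation
\begin{equation}
\lambda_i(t)=v_i+\sum_j b_j(t)\,p_{ji},\qquad t\ge0.
\label{bal}
\end{equation}
Everything below applies to any solution of (\ref{bal}). By (\ref{T}) the
series is dominated by $\sum_jHp_{ji}<\infty$. Hence each $\lambda_i$ is
bounded and continuous on $[0,\infty)$.

\subsection{Strong PH}

The following statement contains Theorems 2 and 9 of \cite{RS}.

\begin{theorem}
\label{main}
Suppose that the service times have finite means and that (\ref{T}),
(\ref{H}) and (\ref{U}) hold. Then for arbitrary initial states $\varkappa_i$
of the NLMP and for every $i$
\[
\lambda_i(t)\to\bar V_i,\qquad b_i(t)\to\bar V_i\qquad\text{as }t\to\infty.
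\]
\end{theorem}

The initial queues may have infinite means, and no uniformity in $i$ is asked
of them.

We precede the proof by two lemmas about one server. In both, $\eta$ has a
finite mean and satisfies (\ref{H}), and $\lambda$ is bounded and continuous
on $[0,\infty)$. We write $b^0$, $B^0$ for $b$, $B$ when the server is
initially empty.

Let $\sigma_0=0$, and let $\sigma_1<\sigma_2<\dots$ be the points of a Poisson
process of rate $1$ on $(0,\infty)$. Let $l_0,l_1,\dots$ be independent copies
of $\eta$, independent of these points, and put $S_k=l_0+\dots+l_k$. Define
\begin{equation}
F(t)=\min_{k\ge0}\bigl\{\sigma_k+\Lambda(t-S_k)\bigr\}.
\label{F}
\end{equation}
The minimum is attained, since $\sigma_k\to\infty$. Let $K(t)$ be the first
index attaining it.

\begin{lemma}
\label{formula}
For every $t>0$
\[
B^0(t)=\E\,F(t),\qquad b^0(t)=\E\,\lambda\bigl(t-S_{K(t)}\bigr).
\]
\end{lemma}

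\begin{proof}
Label the customers by the points $x$ of a Poisson process of rate $1$ on
$(0,\infty)$, marked by independent service times. Let the customer $x$ arrive
at time $A(x)=\inf\{s:\Lambda(s)\ge x\}$, where $\inf\emptyset=\infty$. Since
$\Lambda$ is continuous and non-decreasing, for all real $s$
\begin{equation}
A(x)\le s\iff x\le\Lambda(s).
\label{inv}
\end{equation}
In particular, the arrivals form a Poisson flow of rate $\lambda$.

Mecke's formula \cite[Theorem 4.1]{LP} states that
$\E\sum_{y\in\Pi}g(y,\Pi)=\int\E\,g(y,\Pi\cup\{y\})\,M(dy)$ for a Poisson
process $\Pi$ with $\sigma$-finite intensity measure $M$ and any measurable
$g\ge0$. Applied to the marked labels, it gives
\begin{equation}
B^0(t)=\int_0^\infty
\Pr(\text{a customer added with label }x\text{ leaves by time }t)\,dx.
\label{mecke}
\end{equation}

Fix $x$, and count the customers backwards, giving the added one the number
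$0$. A reflected Poisson process is again Poisson, so we may take their labels
to be $x-\sigma_k$ and their service times to be $l_k$, for those $k\ge0$ for
which $\sigma_k<x$. A service starts at the later of two moments, the
customer's arrival and the preceding departure. Iterating this rule
(Lindley's recursion), we see that the added customer leaves at time
\[
\max_{k:\ \sigma_k<x}\bigl\{A(x-\sigma_k)+S_k\bigr\}.
\]
By (\ref{inv}), this time is at most $t$ if and only if
\[
x\le\sigma_k+\Lambda(t-S_k)
\]
for all $k$ with $\sigma_k<x$. For the other $k$ the inequality holds
automatically. So the integrand in (\ref{mecke}) equals $\Pr(F(t)\ge x)$, and
$B^0(t)=\E\,F(t)$.

It remains to differentiate. The terms in (\ref{F}), and therefore $F$, are
Lipschitz in $t$ with constant $\sup\lambda$. Fix $t>0$. Almost surely the
terms are distinct, because each $\sigma_k-\sigma_{k'}$, $k\ne k'$, has a
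density and is independent of the service times. As they also tend to
infinity, $K$ is constant near $t$. Further, $\Lambda'=\lambda$ away from $0$,
and almost surely no $S_k$ equals $t$. Hence $F'(t)=\lambda(t-S_{K(t)})$
almost surely, and bounded convergence gives the formula for $b^0(t)$.
\end{proof}

For a function $u$ we denote by $u^+$ and $u^-$ its upper and lower limits as
$t\to\infty$.

\begin{lemma}
\label{compare}
For every initial state:

(a) $(B/t)^+\le(\Lambda/t)^+$;

(b) if $\E(\eta)\,(\Lambda/t)^+<1$, then
$\lambda^-\le b^-\le b^+\le\lambda^+$.
\end{lemma}

\begin{proof}
Let $W<\infty$ be the random time needed to serve the initial customers.

(a) These customers leave during $[0,W]$, with intensity at most $H$. Any
other customer who has left by time $t$ has arrived during $(0,t]$. Therefore
$B(t)\le\Lambda(t)+H\,\E\min(W,t)$, and the last term is $o(t)$ by bounded
convergence.

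(b) Let $\chi(t)=\max\{k:\sigma_k\le\Lambda(t)\}$. By the strong law of large
numbers, almost surely
\begin{equation}
\limsup_{t\to\infty}\frac{S_{\chi(t)}}{t}\le\E(\eta)\,(\Lambda/t)^+<1.
\label{lln}
\end{equation}
Comparison with the term $k=0$ in (\ref{F}) gives
$\sigma_{K(t)}\le F(t)\le\Lambda(t)$, that is, $K(t)\le\chi(t)$. So
$t-S_{K(t)}\to\infty$ almost surely. Since $\lambda$ is bounded, Lemma
\ref{formula} and Fatou's lemma give (b) with $b^0$ in place of $b$.

Now feed the given server and an initially empty one with the same customers.
The second never has more unfinished work than the first, so the two queues
coincide from the moment when the first is empty. If that has not happened by
time $t$, then $W+X(t)\ge t$, where $X(t)$ is the work arriving during
$(0,t]$. Thus
\[
|b(t)-b^0(t)|\le H\Pr\bigl(W+X(t)\ge t\bigr).
\]
This tends to zero by (\ref{lln}), because $X(t)$ has the law of
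$S_{\chi(t)}-l_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For non-negative vectors $x,y$ we have the implication
\begin{equation}
x\le He,\quad x\le y\le V+xP\qquad\Longrightarrow\qquad y\le\bar V.
\label{lin}
\end{equation}
Indeed, iteration gives $x\le V+VP+\dots+VP^{n-1}+HeP^n$ for every $n$. So
$x\le\bar V$ by (\ref{T}), and then $y\le V+\bar VP=\bar V$.

Below we take upper and lower limits in (\ref{bal}) and in its time average.
Fatou's lemma applies to both kinds of limits, since the series are dominated
by $\sum_jHp_{ji}<\infty$.

First let $x_i=(B_i/t)^+$ and $y_i=(\Lambda_i/t)^+$. Then $x\le He$, Lemma
\ref{compare}(a) gives $x\le y$, and the average of (\ref{bal}) over $[0,t]$
gives $y\le V+xP$. Hence $y\le\bar V$. By (\ref{U}), Lemma \ref{compare}(b)
now applies to every server, so that, as vectors,
\[
\lambda^-\le b^-\le b^+\le\lambda^+.
\]

Next, (\ref{bal}) gives $\lambda^+\le V+b^+P$. So (\ref{lin}), with $x=b^+$
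and $y=\lambda^+$, shows that $\lambda^+\le\bar V$.

Finally, (\ref{bal}) gives $\lambda^-\ge V+b^-P\ge V+\lambda^-P$, and
iteration yields $\lambda^-\ge\bar V$. All four vectors $\lambda^\pm$, $b^\pm$
are therefore equal to $\bar V$.
\end{proof}

\section{Stationary states}

The proof of the main theorem is complete. We add the usual coupling argument
which passes from rates to states. It uses two classical facts
\cite[Chapter X]{As} about a server with Poisson input of constant rate
$a<1/\E(\eta)$: it has a stationary state, and its unfinished work $Z(t)$,
$t\ge0$, is a tight family whenever $Z(0)$ is almost surely finite. Let
$\nu_i$ be the stationary state of the server of type $i$ with input rate
$\bar V_i$.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, the family $\{\nu_i\}$ is the
unique stationary state of the NLMP. For arbitrary initial states and every
$i$ we have $\mu_i(t)\to\nu_i$ in total variation.
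\end{corollary}

\begin{proof}
In the state $\nu_i$ the exit rate is constant, and equals $\bar V_i$ by Lemma
\ref{compare}(b). So (\ref{bal}) becomes $\bar V=V+\bar VP$, and $\{\nu_i\}$
is stationary. Uniqueness will follow from convergence.

Fix $i$ and omit it. Choose $a$ with $\bar V<a<1/\E(\eta)$. By Theorem
\ref{main} we may move the origin of time so that $\lambda\le a$. Take a
Poisson flow of customers of rate $a$, with independent marks uniform on
$[0,a]$, and offer it to three servers. The first starts from $\mu(0)$ and
accepts at time $s$ the marks below $\lambda(s)$. The second starts from $\nu$
and accepts the marks below $\bar V$. The third starts with the larger of
their two amounts of work and accepts everybody. Its unfinished work $Z(t)$
dominates that of the other two.

The first two queues agree at time $t>L$ if they accept the same customers
during $[t-L,t]$ and the third is empty at some moment of this interval. So,
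with $X$ denoting the work offered during $(t-L,t]$,
\[
\|\mu(t)-\nu\|_{TV}\le\int_{t-L}^t|\lambda(s)-\bar V|\,ds
+\Pr\bigl(Z(t-L)+X\ge L\bigr).
\]
For fixed $L$ the integral tends to zero as $t\to\infty$. The probability
tends to zero as $L\to\infty$, uniformly in $t>L$, because $Z$ is tight and
$X/L\to a\,\E(\eta)<1$ in probability.
\end{proof}

\end{document}
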